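\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\hmu}{\widehat\mu}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\cB}{\mathcal B}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf A Counting Proof of the Estimation Bound for the\\
LAD Fused Lasso Signal Approximator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused lasso with the least absolute deviations loss (LAD-FLSA) estimates a
sparse and blocky signal in heavy-tailed noise. The main theorem of Gao (2021)
is a probability bound for its estimation error. We derive this bound, with the
original constants and for all large $n$, by counting the coordinates at which
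the estimate exceeds a given level. The only probabilistic tools are the union
bound and Markov's inequality. The theorem is false as originally stated, so two
hypotheses have to be added. One is a moment of some positive order, which we
show is necessary. The other limits the size of the signal and is sharp up to a
constant factor. We also obtain convergence rates, disprove exact sign
consistency and give a substitute for it, and give a short proof of the formula
for the degrees of freedom.
\end{abstract}

\section{Introduction}

Copy number profiles, like many other ordered signals, are constant over long
stretches and zero on most of them, and their measurements often contain
outliers. The usual model for such data is
\begin{equation}\label{model}
y_i=\mu_i^0+\eps_i,\qquad i=1,\dots,n.
\end{equation}
The fused lasso penalty of Tibshirani et al.\ (2005) favors estimates that are
sparse and blocky. Pairing it with the absolute loss gives the LAD fused lasso
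signal approximator (LAD-FLSA), a minimizer $\hmu$ of
\begin{equation}\label{obj}
Q(\mu)=\sum_{i=1}^n|y_i-\mu_i|+\lambda_1\sum_{i=1}^n|\mu_i|
+\lambda_2\sum_{i=2}^n|\mu_i-\mu_{i-1}|,
\end{equation}
where $\lambda_1\ge0$ and $\lambda_2>0$ may depend on $n$.

Rinaldo (2009) studied the least squares version of \eqref{obj}. Gao (2021)
stated an estimation bound, two sign consistency theorems and a degrees of
freedom formula for the LAD-FLSA. Our main subject is the estimation bound,
Theorem~1 of that paper. The argument given there introduces a least squares
surrogate, bounds the numbers of blocks of both estimators, and applies Gaussian
concentration over a union of subspaces. It then returns to the absolute loss
through a quadratic expansion, a convexity lemma and the contraction inequality.

Several authors have treated the case $\lambda_1=0$. Chan and Esedo\=glu (2005)
analyzed the continuous problem through level sets, and D\"umbgen and Kovac
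(2009) characterized the discrete minimizers by inequalities over intervals.
Madrid Padilla and Chatterjee (2022) bounded the risk in a Huber-type loss. The
work closest to ours is Zhang and Chatterjee (2023), who obtained coordinatewise
bounds from interval inequalities and a finite-sample law of the iterated
logarithm. Ghoshal and Chatterjee (2026) developed this approach into an exact
minmax formula. The coordinatewise bounds of Zhang and Chatterjee need
$\lambda_2$ of order at least $\log n$ to be informative at all coordinates at
once, whereas Gao's theorem covers $\lambda_2$ of order $(\log n)^{1/3}$.

We ask when Gao's conclusions hold and how little is needed to prove them. Our
answers are the following.
\begin{itemize}
\item The estimation bound cannot be proved under its original hypotheses,
because it is false there (Proposition~\ref{counter}). We prove both of its
assertions, with unchanged constants, under two further conditions, neither of
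which can be dropped (Theorem~\ref{main}). The proof integrates one counting
inequality. It uses no surrogate estimator, block count, empirical process
bound, law of the iterated logarithm or minmax formula.
\item The radius in that bound never tends to zero. We therefore add a risk
bound that does give consistency (Theorem~\ref{risk}).
\item The two sign consistency theorems are false as well
(Proposition~\ref{nosign}). Signs are recovered away from the jumps
(Theorem~\ref{sign}).
\item The degrees of freedom formula holds for all tuning parameters, and
follows from an invariance of the estimator (Theorem~\ref{df}).
\end{itemize}

Section~2 fixes notation and states the optimality inequality that we use.
Sections~3, 4 and~5 treat estimation, sign recovery and degrees of freedom, and
Section~6 concludes. The Appendix contains the proofs, which use no result of
Gao (2021). For the main theorem, only the first three proofs there are needed.

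\section{Preliminaries}

Throughout, $\hmu$ is any measurable choice of minimizer of \eqref{obj}, and
$\|v\|_n^2=n^{-1}\sum_iv_i^2$. We use the following notation.
\begin{itemize}
\item[(I)] An \emph{interval} is a nonempty set of consecutive indices in
$\{1,\dots,n\}$. For an interval $I$, the set $\partial I$ consists of the at
most two indices in $\{1,\dots,n\}\setminus I$ adjacent to $I$. The \emph{runs}
of a set of indices are the maximal intervals contained in it.
\item[(II)] The \emph{blocks} of a vector are the maximal intervals on which it
is constant. Those of $\mu^0$ are $\cB_1,\dots,\cB_{J_0}$, with sizes $b_j$ and
values $\nu_j$. We put $b_{\min}=\min_jb_j$ and
$\rho_n=\min\{|\nu_j|:\nu_j\ne0\}$, with $\min\emptyset=\infty$.
\item[(III)] If $i$ lies in the block $\{p,\dots,r\}$ of $\mu^0$, then
$d_i=1+\min(i-p,r-i)$.
\item[(IV)] For real $u$ and $x$, we put $s_u(x)=1$ if $x>u$ and $s_u(x)=-1$ if
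$x\le u$.
\end{itemize}
The vector $-\hmu$ is a minimizer for the data $-y$. Each statement about upper
level sets therefore has a counterpart for lower level sets, which we call its
\emph{reflection}.

\begin{lemma}\label{shift}
If $\hmu_i>u$ for all $i$ in an interval $I$, then
\[
\sum_{i\in I}s_u(y_i)+\lambda_1|I|\,s_u(0)
+\lambda_2\sum_{k\in\partial I}s_u(\hmu_k)\ge0.
\]
\end{lemma}

The lemma says that lowering $\hmu$ on $I$ cannot decrease $Q$. It is a form of
inequality~(3) of D\"umbgen and Kovac (2009); see also Lemma~7 of Zhang and
Chatterjee (2023).

\section{Estimation consistency of the LAD-FLSA}

\subsection{The estimation bound}

The conditions of Gao (2021) are as follows.
\begin{itemize}
\item[(A1)] The errors are i.i.d.\ with median $0$. Their distribution function
$F$ has a density $f$, which is continuous and positive near $0$.
\item[(A2)] $\lambda_2^2>2n^2\lambda_1^2$, and $J_0<M_1\Lambda_n$ for a constant
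$M_1>0$, where
\[
\Lambda_n=\max\Bigl\{\frac{16n}{\lambda_2^2-2n^2\lambda_1^2},\
\frac{n}{\lambda_2-n\lambda_1}\Bigr\}+1.
\]
\end{itemize}
The first inequality in (A2) is printed there with $2n$ in place of $2n^2$. We
take the form used in Lemma~1 of that paper, which makes both denominators
positive. For $0<c<1$ define
\[
\gamma_n=\frac{2}{c\sqrt{f(0)}}
\Bigl[\lambda_1+2\lambda_2+\bigl((M_1+1)\Lambda_n/n\bigr)^{1/2}\Bigr].
\]
We add two conditions.
\begin{itemize}
\item[(A3)] $\bE|\eps_1|^\alpha<\infty$ for some $\alpha>0$.
\item[(A4)] $\|\mu^0\|_n\le M_2+\gamma_n/10$ for a constant $M_2\ge0$.
\end{itemize}
Cauchy errors satisfy (A3), and uniformly bounded signals satisfy (A4).

Put $\ell=\min(\lambda_2,n)$. Call an interval \emph{$t$-noisy} if it has at
least $\ell$ points and $|\eps_i|>t$ at a quarter or more of them. Let $N(t)$ be
the number of indices that lie in some $t$-noisy interval.

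\begin{lemma}\label{count}
(i) For every $t>0$ and every realization of the errors,
\[
\#\{i:|\hmu_i|>2t\}\le4\,\#\{i:|\mu_i^0|>t\}+N(t).
\]
(ii) Assume (A1) and (A3), and put $\tau=(8^4\,\bE|\eps_1|^\alpha)^{1/\alpha}$.
Then $\bE N(t)\le n(\tau/t)^{\alpha\ell/4}$ for $t\ge\tau$.
\end{lemma}

Integrating over $t$ gives the main theorem.

\begin{theorem}\label{main}
Fix any $c\in(0,1)$ and assume (A1)--(A4). There is an $n_0$, depending only on
$c$, $F$, $M_1$ and $M_2$, such that for $n\ge n_0$,
\begin{equation}\label{bound}
\begin{split}
\bP(\|\hmu-\mu^0\|_n\ge\gamma_n)\le{}&
\Lambda_n\exp\{\Lambda_n\log n-(1-c)^2(f(0)/8)\,n\gamma_n^2\}\\
&+\frac{8}{f(0)}\Bigl(\frac{\Lambda_n}{n\gamma_n^2}\Bigr)^{1/2}.
\end{split}
\end{equation}
If the tuning parameters are such that
$\gamma_n=(8M_3\Lambda_n(\log n)/n)^{1/2}$ for a constant
$M_3>1/(f(0)(1-c)^2)$, then
\begin{equation}\label{bound2}
\bP(\|\hmu-\mu^0\|_n\ge\gamma_n)\le
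\Lambda_n\,n^{-\{M_3f(0)(1-c)^2-1\}\Lambda_n}+O(1/\sqrt{\log n}).
\end{equation}
\end{theorem}

Theorem~1 of Gao (2021) asserts \eqref{bound} and \eqref{bound2} for some
constant $c$ under (A1) and (A2) alone. We read it as a statement for large $n$,
since its proof discards $o(1)$ terms. The constant $c$ must not depend on $n$:
for fixed $n$, the right side of \eqref{bound} exceeds $1$ once $c$ is close
enough to $1$. The next result shows that the assertion fails without either of
our added conditions.

\begin{proposition}\label{counter}
(i) Let the errors be uniform on $[-1,1]$, let $\lambda_1=0$ and
$\lambda_2=\sqrt n$, and let $\mu^0=(H,0,\dots,0)$ with $H>0$. Then (A1)--(A3)
hold for large $n$, and the right side of \eqref{bound} tends to $0$. Its left
side equals $1$ whenever $n>2$ and $\|\mu^0\|_n\ge2\gamma_n$. In particular,
with $H=n^2$ and any $c$, \eqref{bound} fails for all large $n$.

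(ii) Let $F$ be any distribution that satisfies (A1) but not (A3). Let
$\mu^0=0$, $\lambda_1=0$ and $M_1=1$, so that (A2) and (A4) hold. There is a
sequence $\lambda_2=\lambda_2(n)$ such that, for any $c$, \eqref{bound} fails
for all large $n$.
\end{proposition}

Thus (A3) describes exactly the error distributions in (A1) for which
Theorem~\ref{main} is true, and the factor $1/10$ in (A4) cannot be raised
to~$2$.

\medskip\noindent{\it Remark 1: The original argument uses a quadratic expansion
of the expected loss throughout a Euclidean ball. The expansion is valid only
when the individual coordinates of $\mu-\mu^0$ are small, as they need not be on
such a ball. Our proof makes no expansion, and it does not use the bound on
$J_0$ in (A2).}

\subsection{Rates of convergence}

Since $\Lambda_n\ge n/\lambda_2$ and $2\lambda_2+\lambda_2^{-1/2}\ge1$, we always
have
\begin{equation}\label{floor}
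\gamma_n\ge2/\sqrt{f(0)}.
\end{equation}
So \eqref{bound} and \eqref{bound2} do not imply the consistency that Gao (2021)
draws from them. To obtain it, we apply Lemma~\ref{shift} inside a true block.

\begin{lemma}\label{point}
Assume (A1). Let $i\in\cB_j$ and $u\in\mathbb R$, and put
$\delta=2F(u-\nu_j)-1-\lambda_1s_u(0)$. If $\delta\ge8\lambda_2/b_j$, then
\[
\bP(\hmu_i>u)\le2e^{-\delta\lambda_2}+3e^{-\delta^2d_i/4}.
\]
\end{lemma}

The division into cases in the proof is that of Zhang and Chatterjee (2023,
Proposition~10). We include the lasso penalty, and we replace their law of the
iterated logarithm by one exponential supermartingale. For the squared loss,
Ghoshal, Goswami and Chatterjee (2026) removed the iterated logarithm with a
dyadic maximal inequality. Define
\[
R_n=\lambda_1^2+\frac1{\lambda_2^2}+\frac{J_0}{n}\log\frac{en}{J_0}
+\frac1n\sum_{j=1}^{J_0}\min\Bigl(b_j,\frac{\lambda_2^2}{b_j}\Bigr).
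\]

\begin{theorem}\label{risk}
(i) Under (A1) alone, for every $T>0$ there is a constant $C=C(F,T)$ such that
\[
\frac1n\sum_{i=1}^n\bE\min\{(\hmu_i-\mu_i^0)^2,T^2\}\le CR_n.
\]
(ii) If in addition (A3) holds, $\max_i|\mu^0_i|\le B$ and $\ell\ge12/\alpha$,
then $\bE\|\hmu-\mu^0\|_n^2\le CR_n$ with $C=C(F,\alpha,B)$.
\end{theorem}

\begin{corollary}\label{rates}
Assume the conditions of Theorem~\ref{risk}(ii), with $B$ fixed.

(i) If (A2) holds and $J_0\lambda_2^2=O(n\log n)$, then
$\bE\|\hmu-\mu^0\|_n^2=O(\Lambda_n(\log n)/n)$.

(ii) If $b_{\min}\asymp\lambda_2^2\asymp n/J_0$ and $\lambda_1=O(1/\lambda_2)$,
then $\bE\|\hmu-\mu^0\|_n^2=O((J_0/n)\log(en/J_0))$.
\end{corollary}

These give the rates announced after Theorem~1 and Corollary~1 of Gao (2021),
under different conditions on the tuning parameters.

\section{Block sign consistency of the LAD-FLSA}

Theorem~2 of Gao (2021) asserts that, when $\lambda_1=0$, the jumps of $\hmu$
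have exactly the true positions and directions with probability tending to one.
Theorem~3 there asserts block sign consistency, which entails
$\bP(\sgn\hmu_i=\sgn\mu_i^0\text{ for all }i)\to1$. The observations next to a
jump prevent both.

\begin{proposition}\label{nosign}
Assume (A1).

(i) If $\mu^0_{k-1}=\mu^0_k=0\ne\mu^0_{k+1}$, then for all tuning parameters,
\[
\bP(\sgn\hmu_i=\sgn\mu_i^0\text{ for }i=k-1,k,k+1)\le1/2.
\]
(ii) If $\lambda_1<1$ and $\mu^0_{k+1}-\mu^0_k=a$, then
\[
\bP(\hmu_{k-1}=\hmu_k<\hmu_{k+1}=\hmu_{k+2})\le\bP(\eps_1-\eps_2<a).
\]
\end{proposition}

Take standard normal errors and four blocks of equal size with values $0,1,0,1$.
Gao's conditions (B1)--(B3) and (C1)--(C5) then hold as soon as
$\lambda_2/\sqrt{\log n}\to\infty$, $\lambda_1\to0$, $\lambda_1\sqrt n\to\infty$
and $\lambda_2=o(n\lambda_1)$. An example is $\lambda_1=n^{-1/4}$ and
$\lambda_2=n^{1/2}$, so part~(i) refutes Theorem~3 of that paper. With the same
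$\lambda_2$ and $\lambda_1=0$, part~(ii) refutes its Theorem~2. For the squared
loss, failures of exact recovery were found by Qian and Jia (2012) and by Rojas
and Wahlberg (2014).

The signs are nevertheless correct away from the ends of the blocks, under the
following conditions.
\begin{itemize}
\item[(S1)] $\lambda_1\lambda_2\ge2\log n$.
\item[(S2)] $\lambda_1\ge8\lambda_2/b_{\min}$.
\item[(S3)] $\lambda_1<\min\{F(\rho_n)-1/2,\ 1/2-F(-\rho_n)\}$.
\end{itemize}
Conditions (S2) and (S3) play the roles of Gao's (C2) and (C5).

\begin{theorem}\label{sign}
Assume (A1) and (S1)--(S3). With probability at least $1-10/n$, we have
$\sgn\hmu_i=\sgn\mu_i^0$ for every $i$ with $d_i\ge8(\log n)/\lambda_1^2$.
\end{theorem}

In the example above, this covers all but $O(\sqrt n\log n)$ coordinates.

\section{Degrees of freedom of the LAD-FLSA}

As in the proof of Theorem~4 of Gao (2021), we take the degrees of freedom to be
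the expected divergence,
\[
\mathrm{df}(\lambda_1,\lambda_2)=\bE\sum_{i=1}^n\partial\hmu_i/\partial y_i.
\]
This requires a rule for choosing among minimizers. The set of minimizers is
compact, and in this section $\hmu$ is its lexicographically smallest element.
Let $\widehat K$ be the number of nonzero blocks of $\hmu$.

\begin{theorem}\label{df}
For all tuning parameters, $\sum_i\partial\hmu_i/\partial y_i=\widehat K$
whenever $0,y_1,\dots,y_n$ are distinct. Hence, under (A1),
$\bE\widehat K=\mathrm{df}(\lambda_1,\lambda_2)$.
\end{theorem}

The proof uses invariance under increasing changes of scale, which is well known
for $\lambda_1=0$ (Yin, Goldfarb and Osher, 2007; D\"umbgen and Kovac, 2009,
Section~4.2). Li and Zhu (2008) identified the divergence of lasso quantile
regression with the number of interpolated observations. The least squares
analogue of Theorem~\ref{df} is due to Tibshirani and Taylor (2011).

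\section{Concluding remarks}

Wherever the LAD-FLSA is large, it is large on a long interval, and so are half
of the observations in that interval. This fact is enough for the estimation
bound of Gao (2021), for exactly those error distributions for which the bound is
true. Its deterministic form, Lemma~\ref{count}(i), assumes nothing about the
errors. To extend Theorem~\ref{main} to dependent errors, one would only need a
new bound on $\bE N(t)$.

\section*{Appendix}

\noindent{\bf Proof of Lemma~\ref{shift}}

\noindent Subtract $\eta$ from $\hmu_i$ for every $i\in I$, where
$0<\eta<\min_{i\in I}\hmu_i-u$. For $i\in I$ and fixed $x$, the term
$|\hmu_i-x|$ falls by $\eta$ if $x\le u$, and it rises by at most $\eta$
otherwise. Its change is thus at most $\eta s_u(x)$. The terms of $Q$ that change
are of this form, with $x=y_i$, with $x=0$, or with $x=\hmu_k$ for
$k\in\partial I$. Their weighted total change is nonnegative, because $\hmu$ is a
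minimizer. \hfill$\Box$

\bigskip\noindent{\bf Proof of Lemma~\ref{count}}

\noindent (i) Let $I$ be a run of $\{i:\hmu_i>2t\}$. Lemma~\ref{shift} with
$u=2t$ gives
\begin{equation}\label{run}
\sum_{i\in I}s_{2t}(y_i)\ge\lambda_2|\partial I|.
\end{equation}
Hence $|y_i|>2t$ at half or more of the points of $I$. Also $|I|\ge\ell$, because
the left side is at most $|I|$, and $\partial I$ is empty only if $|I|=n$. By
reflection, the runs of $\{i:\hmu_i<-2t\}$ have the same two properties.

If $|y_i|>2t$, then $|\mu_i^0|>t$ or $|\eps_i|>t$. So each of these runs either
is $t$-noisy or has $|\mu_i^0|>t$ at a quarter or more of its points. The runs
are disjoint. Those of the first kind cover at most $N(t)$ points, and those of
the second kind cover at most $4\,\#\{i:|\mu_i^0|>t\}$.

(ii) By Markov's inequality, $\bP(|\eps_1|>t)\le q:=8^{-4}(\tau/t)^\alpha$. A
union bound over its subsets shows that an interval of length $m$ is $t$-noisy
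with probability at most $2^mq^{m/4}=4^{-m}(\tau/t)^{\alpha m/4}$. Each index
lies in at most $m$ intervals of length $m$. Since $\sum_{m\ge1}m4^{-m}<1$ and
$t\ge\tau$,
\[
\bE N(t)\le n\sum_{m\ge\ell}m4^{-m}(\tau/t)^{\alpha m/4}
\le n(\tau/t)^{\alpha\ell/4}.\tag*{$\Box$}
\]

\bigskip\noindent{\bf Proof of Theorem~\ref{main}}

\noindent By (A2), $\lambda_1\le\lambda_2$ and $\Lambda_n\ge\max(1,n/\lambda_2)$.
We may assume that the exponent in \eqref{bound} is negative, since otherwise the
right side exceeds $1$. Then
\[
c^2\Lambda_n\log n<c^2f(0)n\gamma_n^2/8\le9n\lambda_2^2+(M_1+1)\Lambda_n
\le(9\lambda_2^3+M_1+1)\Lambda_n.
\]
By the choice of $n_0$, we may therefore assume that $\lambda_2$ exceeds any given
constant, and that $\alpha\ell/4\ge3$.

Multiply Lemma~\ref{count}(i) by $8t/n$ and integrate over $t>0$. This gives
\[
\|\hmu\|_n^2\le16\|\mu^0\|_n^2+W^2,\qquad
W=\Bigl(\frac8n\int_0^\infty tN(t)\,dt\Bigr)^{1/2}.
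\]
By $N(t)\le n$ and Lemma~\ref{count}(ii),
\[
\bE W^2\le8\int_0^\tau t\,dt+8\int_\tau^\infty t(\tau/t)^3\,dt=12\tau^2.
\]
By (A4), $\|\hmu-\mu^0\|_n\le5\|\mu^0\|_n+W\le\gamma_n/2+5M_2+W$. Markov's
inequality now gives
\begin{equation}\label{markov}
\bP(\|\hmu-\mu^0\|_n\ge\gamma_n)\le\frac{4\,\bE(5M_2+W)^2}{\gamma_n^2}
\le\frac{200M_2^2+96\tau^2}{\gamma_n^2}.
\end{equation}
Since $\gamma_n\ge4\lambda_2/\sqrt{f(0)}$ and $\Lambda_n/n\ge1/\lambda_2$, the
last term of \eqref{bound} is at least $32f(0)^{-3/2}\lambda_2^{1/2}/\gamma_n^2$.
This exceeds the right side of \eqref{markov} once $\lambda_2$ is large enough,
which proves \eqref{bound}. Substituting $n\gamma_n^2=8M_3\Lambda_n\log n$ gives
\eqref{bound2}. \hfill$\Box$

\bigskip\noindent{\bf Proof of Proposition~\ref{counter}}

\noindent (i) Here $J_0=2$ and $\Lambda_n\asymp\gamma_n\asymp\sqrt n$. So (A2)
holds for large $n$, and the right side of \eqref{bound} tends to $0$. Only $y_1$
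can exceed $1$. By \eqref{run} with $t=1/2$, a run $I$ of $\{i:\hmu_i>1\}$ would
satisfy $2-|I|\ge\sqrt n\,|\partial I|$, which is impossible for $n>2$. Hence
$\hmu_1\le1$. If $\|\mu^0\|_n=H/\sqrt n\ge2\gamma_n$, then \eqref{floor} gives
$\|\hmu-\mu^0\|_n\ge(H-1)/\sqrt n\ge\gamma_n$.

(ii) Let $q(t)=\bP(|\eps_1|>t)$. Since (A3) fails,
$\limsup_{t\to\infty}t^\beta q(t)=\infty$ for every $\beta>0$. Taking
$\beta=1/(2n)$, we can choose $\lambda_2\ge n$ with
$(q(n\lambda_2)/2)^n\ge\lambda_2^{-1/2}$. Then, with probability at least
$\lambda_2^{-1/2}$, the observations are all above $n\lambda_2$ or all below
$-n\lambda_2$.

Every $\hmu_i$ lies in $[\min_ky_k,\max_ky_k]$, since otherwise clipping $\hmu$
to this range would lower $Q$. Therefore
$\bP(\|\hmu\|_n>n\lambda_2)\ge\lambda_2^{-1/2}$. For fixed $c$ and large $n$, we
have $1<\Lambda_n\le2$ and $\gamma_n\asymp\lambda_2$. The left side of
\eqref{bound} is thus at least $\lambda_2^{-1/2}$, while the right side is
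$O(1/\lambda_2)$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Lemma~\ref{point}}

\noindent We use two classical facts. If $X$ takes values in an interval of
length $2$, then $\bE e^{\theta X}\le\exp(\theta\,\bE X+\theta^2/2)$ for real
$\theta$ (Hoeffding, 1963). A nonnegative supermartingale that starts at $1$ ever
reaches a level $z>0$ with probability at most $1/z$ (Ville, 1939).

The variables $X_k=s_u(y_k)+\lambda_1s_u(0)$, $k\in\cB_j$, are i.i.d.\ with mean
$-\delta$ and take values in an interval of length $2$. Let $S_m$ be the partial
sums of any fixed list of them without repeats. By the first fact,
$\exp(\delta S_m+\delta^2m/2)$ is a supermartingale. By the second, for real $x$
and $d\ge0$,
\begin{equation}\label{ville}
\bP(S_m\ge x\text{ for some }m\ge d)\le e^{-\delta x-\delta^2d/2}.
\end{equation}

Suppose that $\hmu_i>u$, and let $I$ be the run of $\{k\in\cB_j:\hmu_k>u\}$
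containing $i$. We have $s_u(\hmu_k)=-1$ for $k\in\partial I\cap\cB_j$, so
Lemma~\ref{shift} leaves three cases. We bound each by \eqref{ville}.
\begin{itemize}
\item $I$ reaches neither end of $\cB_j$, and $\sum_IX_k\ge2\lambda_2$. Then the
sums taken rightwards from $i$, or those taken leftwards from $i-1$, reach
$\lambda_2$. This has probability at most $2e^{-\delta\lambda_2}$.
\item $I$ reaches exactly one end, and $\sum_IX_k\ge0$. Then a sum of at least
$d_i$ terms taken inwards from that end is nonnegative. This has probability at
most $2e^{-\delta^2d_i/2}$.
\item $I=\cB_j$, and $\sum_IX_k\ge-2\lambda_2$. This has probability at most
$e^{2\delta\lambda_2-\delta^2b_j/2}\le e^{-\delta^2b_j/4}$.
\end{itemize}
Add the three bounds and use $b_j\ge d_i$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{risk}}

\noindent Write $h=\hmu-\mu^0$.

(i) By (A1), there is a $\kappa=\kappa(F,T)>0$ such that $F(t)-1/2\ge\kappa t$ and
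$1/2-F(-t)\ge\kappa t$ on $[0,T]$. Let $i\in\cB_j$, and put
$t_j=\kappa^{-1}\max(\lambda_1,8\lambda_2/b_j)$. For $t_j\le t\le T$,
Lemma~\ref{point} applies at $u=\nu_j+t$ with $\delta\ge\kappa t$. Together with
its reflection, it gives
\[
\bP(|h_i|>t)\le4e^{-\kappa t\lambda_2}+6e^{-\kappa^2t^2d_i/4}.
\]
Consequently,
\[
\bE\min(h_i^2,T^2)=\int_0^T2t\,\bP(|h_i|>t)\,dt
\le\min(t_j^2,T^2)+\frac{8}{\kappa^2\lambda_2^2}+\frac{24}{\kappa^2d_i}.
\]
The first term is at most $C\{\lambda_1^2+\min(1,\lambda_2^2/b_j^2)\}$. By
concavity of the logarithm,
$\sum_i1/d_i\le2\sum_j\log(eb_j)\le2J_0\log(en/J_0)$. Averaging over $i$
proves~(i).

(ii) Apply (i) with $T=3\max(B,2\tau)$. For $t\ge T/3$, the inequality $|h_i|>3t$
implies $|\hmu_i|>2t$, and no $|\mu_i^0|$ exceeds $t$. By Lemma~\ref{count}, the
part of $\bE\|h\|_n^2$ lost by truncation is at most
\[
\frac1n\int_{T/3}^\infty18t\,\bE N(t)\,dt
\le2^{3-\alpha\ell/4}\int_{2\tau}^\infty18t(\tau/t)^3\,dt
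=72\tau^2\,2^{-\alpha\ell/4}\le C\ell^{-2}.
\]
Finally, $\ell^{-2}\le\max(\lambda_2^{-2},1/n)\le R_n$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Corollary~\ref{rates}}

\noindent (i) By (A2), $\lambda_1^2\le\lambda_2^2/n^2=O((\log n)/n)$,
$\lambda_2^{-2}\le\Lambda_n/n$ and $J_0<M_1\Lambda_n$. Since
$\min(b_j,\lambda_2^2/b_j)\le\lambda_2$, the last term of $R_n$ is at most
$J_0\lambda_2/n=O((\log n)/\lambda_2)$. As $1/\lambda_2\le\Lambda_n/n$, every term
of $R_n$ is $O(\Lambda_n(\log n)/n)$.

(ii) The first, second and fourth terms of $R_n$ are $O(J_0/n)$. \hfill$\Box$

\bigskip\noindent{\bf Proof of Proposition~\ref{nosign}}

\noindent Let $\lambda_1<1$, and suppose that $\hmu_{k-1}=\hmu_k<\hmu_{k+1}$.
Raising $\hmu_k$ by a small $\eta>0$ leaves the fusion penalty unchanged and adds
at most $\lambda_1\eta$ to the lasso penalty. If $y_k>\hmu_k$, it also lowers the
loss by $\eta$, contradicting minimality. Hence $y_k\le\hmu_k$. In the same way,
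$\hmu_k<\hmu_{k+1}=\hmu_{k+2}$ forces $y_{k+1}\ge\hmu_{k+1}$. The event in (ii)
therefore implies $y_k<y_{k+1}$, that is, $\eps_k-\eps_{k+1}<a$.

In (i) we may assume by reflection that $\mu^0_{k+1}>0$. For $\lambda_1<1$,
correct signs force $\eps_k=y_k\le\hmu_k=0$, and $\bP(\eps_k\le0)=1/2$. For
$\lambda_1\ge1$, the triangle inequality gives
$Q(\mu)\ge Q(0)+\lambda_2\sum_i|\mu_i-\mu_{i-1}|$. Then $\hmu$ is constant, and
the signs are never all correct. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{sign}}

\noindent Let $i\in\cB_j$ satisfy $d_i\ge8(\log n)/\lambda_1^2$. By (S1), (S2) and
Lemma~\ref{point}, we have $\bP(\hmu_i>u)\le5/n^2$ whenever $\delta\ge\lambda_1$.

If $\nu_j=0$, take $u=0$, so that $\delta=\lambda_1$. With the reflected bound,
this gives $\bP(\hmu_i\ne0)\le10/n^2$. If $\nu_j<0$, then (S3) and the continuity
of $F$ provide a $u<0$ with $F(u-\nu_j)-1/2\ge\lambda_1$. For this $u$ we have
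$\delta\ge\lambda_1$, so $\bP(\hmu_i\ge0)\le5/n^2$. The case $\nu_j>0$ follows by
reflection. A union bound over $i$ completes the proof. \hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem~\ref{df}}

\noindent The directional derivatives of $Q$ at $\mu$ depend on $(y,\mu)$ only
through the signs of $y_i-\mu_i$, $\mu_i$ and $\mu_i-\mu_{i-1}$. Since $Q$ is
convex, these signs decide whether $\mu$ is a minimizer. Let $\phi$ be an
increasing bijection of $\mathbb R$ with $\phi(0)=0$, applied coordinatewise. It
preserves these signs and the lexicographic order, so
$\hmu(\phi(y))=\phi(\hmu(y))$.

Suppose that $0,y_1,\dots,y_n$ are distinct, and fix $i$. For small $|\eta|$,
choose $\phi$ to send $y_i$ to $y_i+\eta$ and to fix every other element of the
finite set $\{0,y_1,\dots,y_n,\hmu_1,\dots,\hmu_n\}$. It follows that
$\partial\hmu_i/\partial y_i$ equals $1$ if $\hmu_i=y_i$, and $0$ otherwise.

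By distinctness, a zero block of $\hmu$ contains no index with $\hmu_i=y_i$, and a
nonzero block contains at most one. Suppose that a nonzero block contained none.
Then $Q$ would be affine under small shifts of that block in either direction,
and hence constant by minimality. A downward shift would give a
lexicographically smaller minimizer, which is impossible. So the divergence
equals $\widehat K$. Under (A1), the numbers $0,y_1,\dots,y_n$ are distinct almost
surely. \hfill$\Box$

\end{document}
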